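\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\op}[1]{\left\|#1\right\|}
\newcommand{\hmin}{H_{\min}}
\newcommand{\hmax}{H_{\max}}
\newcommand{\feg}{f_{\mathrm{eg}}}
\newcommand{\sS}{\mathsf s}
\newcommand{\sR}{\mathsf r}
\newcommand{\sQ}{\mathsf q}
\newcommand{\dd}{\mathrm d}
\title{\Large\bfseries Strong converses for private communication\\
over bosonic channels without an energy constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
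\maketitle

\begin{abstract}
We prove an exponential strong converse for the unassisted private and quantum capacities of every bosonic Gaussian channel, with no energy constraint on the code. If the channel has a Gaussian dilation with $m$ vacuum modes, then a code for $n$ uses whose rate exceeds capacity by $\Delta$ nats has fidelity at most $\exp(-n\min\{\Delta^2/(32\pi m),\Delta/4\})$, whatever the loss, gain, and noise. An exponential strong converse also holds for every Gaussian coupling to a non-Gaussian bath of finite mean photon number. For the pure-loss channel with transmissivity $\eta\ne1/2$, we obtain matching bounds at finite error. Let $p=\min\{\eta,1-\eta\}>0$, and let $\varepsilon$ be the joint infidelity for decoding and secrecy. If $\varepsilon<1-p$, the optimal logarithmic number of private messages is $n$ times the capacity, up to an additive constant. If $\varepsilon>1-p$, there is a surplus of order $\ln n$. The surplus equals $k\ln n+O(1)$ when the integer $k$ satisfies $p^{k+1}<1-\varepsilon<p^k$ and $(k+2)p\le1$. The private strong-converse exponent is asymptotic to $\Delta\ln[(1-p)/p]/\ln(1/\Delta)$ as $\Delta\downarrow0$. The pure-loss converses come from an overlap bound in which a partial transpose between receiver and environment takes the place of a dimension.
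\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{Background and motivation}
The private capacity of a channel is the highest rate at which messages can reach a receiver while staying hidden from an eavesdropper, with an error that vanishes as the number $n$ of channel uses grows~\cite{CWY2004,Devetak2005}. A strong converse says that accepting a large error does not raise this rate. It is exponential if the fidelity of every code above capacity is exponentially small in $n$.

For finite-dimensional channels, these questions were settled in 2026. Building on the reduction of Morgan and Winter~\cite{MW2014}, Ref.~\cite{KBK2026} treated quantum communication over degradable and antidegradable channels. Wilde~\cite{Wilde2026Private} treated private communication over the same channels, by means of an overlap bound for privacy tests that does not depend on the shield systems. Arbitrary finite-dimensional channels are covered by the blowing-up method of Beigi and Tomamichel~\cite{BT2026} and by the R\'enyi method of Refs.~\cite{CT2026,CHT2026}. The second-order term is known for the erasure channel~\cite{Wilde2026Erasure}.

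Optical links are described by bosonic channels, which are infinite dimensional. Their private and quantum capacities typically stay finite when the input energy is unlimited. These unconstrained capacities are therefore limits set by the medium alone. The theorems above do not apply to them. Their constants depend on dimension, and a sequence of codes may use an energy that grows arbitrarily fast with $n$, so no fixed cutoff is adequate. In fact the strong converse is false for general infinite-dimensional channels. An erasure channel with an infinite-dimensional input and erasure probability $1/2$ has private capacity zero, yet one use carries any number of messages with fidelity $1/2$.

Some bosonic cases are known. The two-way-assisted bounds of Ref.~\cite{WTB2017} give a strong converse at the unassisted capacity when the two values agree, as they do for the quantum-limited amplifier. They do not agree for pure loss. For that channel, Ref.~\cite{Wilde2026PureLoss} proved a strong converse for quantum communication with fidelity $O(1/n)$, which bounds the logarithmic code size by $n$ times the capacity plus $O(\sqrt n)$. Ref.~\cite{MBGF2025} showed that $n$ times the capacity minus a constant is achievable. The private strong converse for pure loss is posed as an open problem in Ref.~\cite{Wilde2026Private}, and Ref.~\cite{Wilde2026PureLoss} asks about other Gaussian channels. With thermal noise the capacities themselves are not known in general; see Refs.~\cite{MCFGL2026,LowNoise2026} for recent progress on the quantum capacity.

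\subsection{Summary of results}
Our first result, Theorem~\ref{thm:main}, is an exponential strong converse at the unconstrained private and quantum capacities of every Gaussian channel. It needs neither degradability nor a capacity formula, and it holds at every blocklength. The exponent depends only on the rate gap and the number of bath modes, and its order in both is optimal for small gaps. The theorem also covers non-Gaussian baths of finite energy and eavesdroppers who collect only part of the environment.

The proof follows the plan of Beigi and Tomamichel~\cite{BT2026}: one approximates the projection onto the range of the Stinespring isometry by a combination of product operators, applies it to a poor code, and extracts a good code by one-shot coding. Ref.~\cite{ALG2026} used polynomial approximations of this projection for classical communication over Gaussian channels under a photon-number cutoff. We need no cutoff, for the following reason. The range of a Gaussian dilation is the vacuum of certain output modes, and a displacement of those modes is a product of \emph{local} displacements. We combine this observation with a contour-integral approximation, which gives an explicit quadratic exponent, and with an interpolated norm that handles non-Gaussian baths.

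Our second result, Theorem~\ref{thm:loss}, concerns pure loss with transmissivity $\eta\ne1/2$. It determines the $n$-use private capacity up to an additive constant for every error below $\max\{\eta,1-\eta\}$. Beyond that error a term of order $\ln n$ appears. We determine its coefficient, an integer, on a range of errors that widens as $\eta$ approaches zero or one. We also find the leading term of the strong-converse exponent near capacity.

The converse extends the overlap bound of Ref.~\cite{Wilde2026Private}. That bound charges the dimension of a subsystem common to two receivers, which is infinite here. We charge instead a partial trace of a partially transposed operator, and evaluate it on an analytic family of operators. The matching codes for $\eta>1/2$ make essential use of the sender's shield. The sender adds single photons to bright coherent states, in modes chosen by private randomness. If these photons are all lost, they confuse the eavesdropper without affecting the receiver, and each is worth $\ln n$ nats.

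\subsection{Paper organization}
Section~\ref{sec:setup} fixes the model and states both theorems. Section~\ref{sec:vectors} passes from codes to vectors and back. Section~\ref{sec:local} constructs the approximation, and Section~\ref{sec:converse} proves Theorem~\ref{thm:main}. Section~\ref{sec:overlap} proves the overlap bound, and Section~\ref{sec:loss} proves Theorem~\ref{thm:loss}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries and the main theorems}\label{sec:setup}
Hilbert spaces are separable, logarithms are natural, and rates are in nats. We write $\op\cdot$ for the vector or operator norm, $\op\cdot_2$ for the Hilbert--Schmidt norm, and $[x]_+\coloneqq\max\{x,0\}$. For a vector $v$, not necessarily normalized, $v_E$ is the marginal of $\ket v\!\bra v$ on $E$. The fidelity is $F(\rho,\sigma)\coloneqq\op{\sqrt\rho\sqrt\sigma}_1^2$, and the trace distance is $\frac12\op{\rho-\sigma}_1$. Identity factors are omitted.

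\subsection{Codes and error criteria}
A channel is specified by an isometry $V\colon A\to BEG$. The receiver obtains $B$, the eavesdropper obtains $E$, and $G$ is discarded. The usual private capacity of a quantum channel corresponds to trivial $G$. We set
\begin{equation}
 \Pi\coloneqq VV^\dagger,\qquad \Pi_n\coloneqq\Pi^{\otimes n}.
\end{equation}

An $(n,M)$ private code consists of arbitrary states $\rho^1,\dots,\rho^M$ on $A^n$ and a positive operator-valued measure (POVM) $(\Lambda^x)_{x=1}^M$ on $B^n$. Let $\omega_{K\widehat KE^n}$ be the state of a uniform message, its estimate, and the eavesdropper's system. As in Ref.~\cite{Wilde2026Private}, the joint fidelity of the code is
\begin{equation}\label{eq:f}
 f\coloneqq\sup_\sigma F\bigl(\omega_{K\widehat KE^n},\overline\Phi^M_{K\widehat K}\otimes\sigma_{E^n}\bigr),
 \qquad \overline\Phi^M\coloneqq\frac1M\sum_{x=1}^M\ket{xx}\!\bra{xx},
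\end{equation}
where $\sigma$ ranges over states. For $0<\varepsilon<1$, let $M^*(n,\varepsilon)$ be the supremum of the sizes of codes with $f\ge1-\varepsilon$. The private capacity $P(V)$ is the supremum of $\liminf_n\frac1n\ln M_n$ over sequences of codes with $f\to1$.

An $(n,M)$ entanglement-generation code consists of a state on $KA^n$, with $\dim K=M$, and a decoding channel $B^n\to\widehat K$. Its fidelity $\feg$ is the fidelity of the output with $\ket{\Phi^M}\coloneqq M^{-1/2}\sum_x\ket{xx}$. The corresponding capacity is $Q(V)$. Neither task has assistance or an energy constraint.

\subsection{Linear bosonic channels}
Let $A$ consist of finitely many bosonic modes, and let $C$ be a bath of $m\ge1$ modes whose state is purified by $\phi\in CC'$. A \emph{linear bosonic channel} has the form
\begin{equation}\label{eq:linear}
 V\psi=U(\psi\otimes\phi),
\end{equation}
where $U$ is a Gaussian unitary on $AC$. Each output mode is assigned to $B$, $E$, or $G$, and $C'$ is assigned to $E$ or $G$. Every Gaussian channel has such a dilation with a vacuum bath, and $m=2$ suffices for every one-mode Gaussian channel~\cite{CEGH2008}.

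The pure-loss channel of transmissivity $0<\eta<1$ has a single vacuum bath mode and trivial $G$. Its isometry $V_\eta$ sends vacuum to vacuum and $a^\dagger$ to $\sqrt\eta\,b^\dagger+\sqrt{1-\eta}\,e^\dagger$. We use the abbreviations
\begin{equation}\label{eq:parameters}
 p\coloneqq\min\{\eta,1-\eta\},\qquad
 \kappa\coloneqq\frac p{1-p},\qquad
 q_\eta\coloneqq\left[\ln\frac\eta{1-\eta}\right]_+.
\end{equation}
Both capacities equal $q_\eta$~\cite{WPG2007,WQ2018}. For $\Delta>0$, let $f_n^*(\Delta)$ be the supremum of $f$ over codes with $\ln M\ge n(q_\eta+\Delta)$. Product codes show that this sequence is supermultiplicative, so the strong-converse exponent
\begin{equation}
 \mathcal E_\eta(\Delta)\coloneqq\lim_{n\to\infty}-\frac1n\ln f_n^*(\Delta)
\end{equation}
exists.

\subsection{Main results}
\begin{theorem}[Exponential strong converse]\label{thm:main}
Let $V$ be a linear bosonic channel whose $m$ bath modes have total mean photon number $\bar N<\infty$, and let $\Delta>0$. There is $\gamma>0$, depending only on $\Delta$, $m$, and $\bar N$, such that for every $n\ge1$ and every $(n,M)$ code of the respective type,
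\begin{equation}\label{eq:main}
 \begin{aligned}
 \ln M\ge n(P(V)+\Delta)&\quad\Longrightarrow\quad f\le e^{-\gamma n},\\
 \ln M\ge n(Q(V)+\Delta)&\quad\Longrightarrow\quad \feg\le e^{-\gamma n}.
 \end{aligned}
\end{equation}
For a vacuum bath, and hence for every Gaussian channel, one may take
\begin{equation}\label{eq:gaussian-exponent}
 \gamma=\min\left\{\frac{\Delta^2}{32\pi m},\frac\Delta4\right\}.
\end{equation}
\end{theorem}

An implication in~\eqref{eq:main} is vacuous if its capacity is infinite. Fixing $\sigma$ in~\eqref{eq:f} to the actual marginal, or imposing the fidelity requirement on each message, can only lower the fidelity~\cite[Sec.~2.1]{Wilde2026Private}. The theorem thus applies to those criteria too.

\begin{theorem}[Pure loss at finite error]\label{thm:loss}
Consider private codes for the pure-loss channel with $0<\eta<1$ and $\eta\ne1/2$.
\begin{enumerate}[label=(\roman*)]
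\item Every $(n,M)$ code satisfies $f\le p+(1-p)e^{nq_\eta}/M$.
\item If an integer $k\ge0$ satisfies $(k+2)p\le1$ and $p^{k+1}<1-\varepsilon<p^k$, then
\begin{equation}\label{eq:staircase}
 \ln M^*(n,\varepsilon)=nq_\eta+k\ln n+O(1).
\end{equation}
In particular, $\ln M^*(n,\varepsilon)=nq_\eta+O(1)$ for all $0<\varepsilon<1-p$.
\item For all $1-p<\varepsilon<1$, we have $\ln M^*(n,\varepsilon)=nq_\eta+\Theta(\ln n)$.
\item As $\Delta\downarrow0$,
\begin{equation}\label{eq:exponent}
 \mathcal E_\eta(\Delta)=(1+o(1))\,\frac{\Delta\ln(1/\kappa)}{\ln(1/\Delta)}.
\end{equation}
\end{enumerate}
The constants in (ii) and (iii) depend only on $\eta$ and $\varepsilon$. At the excluded transmissivity, $\mathcal E_{1/2}(\Delta)=\Theta(\Delta^2)$ as $\Delta\downarrow0$.
\end{theorem}

The channel $V_{1/2}^{\otimes m}$ has $m$ bath modes and exponent $m\,\mathcal E_{1/2}(\Delta/m)$. The order $\Delta^2/m$ in~\eqref{eq:gaussian-exponent} therefore cannot be improved.

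\section{Test vectors and one-shot codes}\label{sec:vectors}
This section attaches a vector to every code, and a code to every vector with suitable seminorms. Neither step depends on a dimension. Throughout, $S$ is an auxiliary system, the sender's shield.

\subsection{From codes to vectors}
A \emph{test vector of size $M$} is a vector on $KSB^nE^nG^n$ of the form
\begin{equation}\label{eq:test}
 u=\frac1{\sqrt M}\sum_{x=1}^M\ket x_K\otimes\sqrt{\Lambda^x}\,\chi_x,
 \qquad (\chi_x)_{E^n}\le\sigma\quad\text{for all }x,
\end{equation}
where $(\Lambda^x)_x$ is a POVM on $B^n$ and $\sigma$ is a state. It is a private state pulled back through a decoder. Clearly $\op u\le1$, and tensor products of test vectors are test vectors. The next lemma is a form of the coherent lift in Refs.~\cite{WTB2017,Wilde2026Private}.

\begin{lemma}[Lift]\label{lem:lift}
For every $(n,M)$ private code and every $f'<f$, there is a test vector of size $M$ with $\op{\Pi_nu}^2>f'$. For every entanglement-generation code, there is a test vector of size $M$, with $S$ trivial, such that $\op{\Pi_nu}^2\ge\feg$ and $u_{KE^nG^n}\le I_K\otimes\sigma'/M$ for a state $\sigma'$.
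\end{lemma}
\begin{proof}
Let $\psi_x$ be the image under $V^{\otimes n}$ of a purification of $\rho^x$, chosen to leave an infinite-dimensional subspace of $S$ unused. Choose $\sigma$ whose fidelity in~\eqref{eq:f} exceeds $f'$. The square root of that fidelity is
\begin{equation}
 \frac1M\sum_x\sqrt{F\bigl((\sqrt{\Lambda^x}\psi_x)_{E^n},\sigma\bigr)}
 =\frac1M\sum_x\bra{\chi_x}\sqrt{\Lambda^x}\ket{\psi_x},
\end{equation}
for suitable purifications $\chi_x$ of $\sigma$, by Uhlmann's theorem. The right side is $\langle u|\psi\rangle$, where $\psi\coloneqq M^{-1/2}\sum_x\ket x\otimes\psi_x$ is a unit vector fixed by $\Pi_n$.

For entanglement generation we may assume that $\feg>0$ and, by linearity, that the input is pure. Let $\psi$ be its output, let $J\colon B^n\to\widehat KB'$ dilate the decoder, and let $\varphi$ be the normalization of $\bra{\Phi^M}J\psi$. Set $u\coloneqq J^\dagger(\Phi^M\otimes\varphi)$. Then $|\langle u|\psi\rangle|^2=\feg$. Since $J^\dagger$ is a contraction, the marginal bound holds with $\sigma'=\varphi_{E^nG^n}$. The polar decompositions $J^\dagger\ket x_{\widehat K}=\sqrt{\Lambda^x}\,Y_x$ put $u$ in the form~\eqref{eq:test}, with $\chi_x=Y_x\varphi$.
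\end{proof}

\subsection{Three seminorms}
For a finite sum $v=\sum_x\ket x_K\otimes v_x$, define
\begin{equation}\label{eq:seminorms}
 \sS(v)^2\coloneqq\sup\sum_x\bra{v_x}\Xi_x\ket{v_x},\qquad
 \sR(v)\coloneqq\sup\Bigl\|\sum_xY_xv_x\Bigr\|,\qquad
 \sQ(v)^2\coloneqq\sup\,\bra vZ\ket v.
\end{equation}
The first supremum is over POVMs $(\Xi_x)_x$ on $E^n$. The second is over contractions $Y_x$ from $SE^nG^n$ to a common Hilbert space. The third is over $Z\ge0$ on $KE^nG^n$ with $\Tr_KZ\le I$.

Each of $\sS,\sR,\sQ$ is a continuous seminorm. None increases under a tensor product of contractions on $S$, $B^n$, $E^n$, and $G^n$. Indeed, each factor can either be absorbed into the variable being optimized or commutes with that variable and can be dropped.

For a unit vector in finite dimensions, let $X$ be the result of measuring $K$ in its basis. The operational formulas for the min- and max-entropies~\cite{KRS2009} give
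\begin{equation}\label{eq:entropies}
 e^{-\hmin(X|E^n)}=\sS(v)^2,\qquad
 e^{\hmax(X|B^n)}\le\sR(v)^2,\qquad
 e^{-\hmin(K|E^nG^n)}=\sQ(v)^2.
\end{equation}
For the middle relation, write $e^{\hmax(X|B^n)/2}=\max_\tau\sum_x\sqrt{F((v_x)_{B^n},\tau)}$. By Uhlmann's theorem each term has the form $\langle\tau|Y_xv_x\rangle$, for one fixed purification of $\tau$.

We will use the following form of the Cauchy--Schwarz inequality. For operators $R_x\ge0$ and vectors $y_x$,
\begin{equation}\label{eq:row}
 \Bigl\|\sum_x\sqrt{R_x}\,y_x\Bigr\|^2\le\Bigl\|\sum_xR_x\Bigr\|\sum_x\op{y_x}^2.
\end{equation}
Together with the marginal bound in~\eqref{eq:test}, it shows that every test vector satisfies
\begin{equation}\label{eq:test-seminorms}
 \sS(u)\le M^{-1/2},\qquad\sR(u)\le1.
\end{equation}
The vectors obtained from entanglement-generation codes also satisfy $\sQ(u)\le M^{-1/2}$. The same is true of their tensor powers, with the corresponding power of $M$.

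\subsection{From vectors to codes}
The next lemma adapts the code construction of Renes and Renner~\cite{RR2011}. We design the code for a finite-dimensional vector, which need not be a channel output, and then run it on the channel. Three finite-dimensional results are used. In each, $0<\xi\le1/2$, and $X$ is classical in the first two.
\begin{enumerate}[label=(F\arabic*)]
\item There is a function of $X$ with at most $C_1\xi^{-2}e^{\hmax(X|B)}$ values, such that $X$ can be recovered from its value and $B$ with error probability at most $\xi$. Here $C_1$ is universal~\cite{RR2012}.
\item If $M$ is a power of two, some $M$-valued function of $X$ is uniform and independent of $E$ up to trace distance $\frac12(Me^{-\hmin(X|E)})^{1/2}$~\cite{Renner2005}.
\item From a pure state on $KBE$, local operations and classical communication from $K$ to $B$ yield a maximally entangled state of rank at least $\lfloor\xi^4e^{\hmin(K|E)}\rfloor$, with fidelity at least $1-4\xi^2$~\cite{MW2014,WTB2017}.
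\end{enumerate}

\begin{lemma}[One-shot codes]\label{lem:coding}
There is a universal $c_0>0$ such that the following hold for every unit vector $v=\sum_x\ket x\otimes v_x$ and every $0<\delta\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item There is an $(n,M)$ private code with
\begin{equation}\label{eq:coding}
 M\ge\frac{c_0\delta^8}{\sS(v)^2\sR(v)^2},\qquad
 \sqrt f\ge a(v)-\delta,\qquad
 a(v)\coloneqq\sum_x\op{v_x}\op{\Pi_nv_x}.
\end{equation}
\item If $S$ is trivial and $v$ is within distance $\delta$ of a unit vector fixed by $\Pi_n$, there is an entanglement-generation code with $M\ge c_0\delta^4/\sQ(v)^2$ and $\feg\ge1-6\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply large finite-rank projections on $S$, $B^n$, $E^n$, and $G^n$, and normalize. This moves $v$ arbitrarily little and raises the seminorms by a factor arbitrarily close to one. We may thus assume that $v$ has finite-dimensional local supports, provided that we prove (a) with $\delta/2$ in the fidelity bound and (b) for distance $2\delta$. The receiver's operations are extended arbitrarily outside the support.

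(a) Put $\xi\coloneqq\delta^2/64$. Let $X$ have law $\nu(x)\coloneqq\op{v_x}^2$, and first suppose that the output for $X=x$ is $\hat v_x\coloneqq v_x/\op{v_x}$. Let $H$ be the function of $X$ given by (F1). Revealing $H$ multiplies a guessing probability by at most the number of values of $H$. Hence~\eqref{eq:entropies} gives
\[
 e^{-\hmin(X|HE^n)}\le C_1\xi^{-2}\sS(v)^2\sR(v)^2.
\]
Let $M\ge1$ be the least power of two that is at least $\xi^4/(C_1\sS(v)^2\sR(v)^2)$. If $M=1$, the trivial code has $f=1$. Otherwise (F2) gives an $M$-valued function $L$ of $X$ that is within $\xi$ of being uniform and independent of $HE^n$. The receiver, given $H$, estimates $L$ with error probability at most $\xi$. The state of $L\widehat LHE^n$ is therefore within trace distance $2\xi$ of $\omega^{\mathrm{id}}\coloneqq\overline\Phi^M\otimes\omega_{HE^n}$.

Now draw $(H,L,X)$ from $\widetilde\nu(h,l,x)\coloneqq\nu(h)\nu(x|h,l)/M$, choosing undefined conditional laws arbitrarily. This law is within total variation distance $\xi$ of the original one. The resulting state $\widetilde\omega$ is thus within $3\xi$ of $\omega^{\mathrm{id}}$.

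Next replace $\hat v_x$ by a unit vector $\psi_x$ fixed by $\Pi_n$, with $\langle\psi_x|\hat v_x\rangle=\op{\Pi_n\hat v_x}$. Each $\psi_x$ is the output of a channel input. Call the new state $\omega'$. Concavity and monotonicity of the root fidelity give
\[
 \sqrt{F(\omega',\widetilde\omega)}\ge\sum_x\widetilde\nu(x)\op{\Pi_n\hat v_x}\ge a(v)-\xi.
\]
Since $1-\sqrt{F(\widetilde\omega,\omega^{\mathrm{id}})}\le3\xi$, a purification of $\widetilde\omega$ lies within distance $\sqrt{6\xi}$ of a purification of $\omega^{\mathrm{id}}$. Hence
\[
 \sqrt{F(\omega',\omega^{\mathrm{id}})}\ge a(v)-\xi-\sqrt{6\xi}\ge a(v)-\delta/2.
\]
The classical variable $H$ has the same law in both states, so the left side is an average over its values. Fix a value that does at least as well as the average. Given this value, $L$ is exactly uniform, and we have an unassisted code.

(b) Apply (F3) to $v$ with $\xi=\delta$, using the trivial code if the stated rank is zero. On the nearby channel output, the same protocol has fidelity at least $1-4\delta^2-2\delta$. The sender's operation on $K$ commutes with the channel and can precede it. Fixing her best outcome removes the classical communication.
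\end{proof}

\section{Approximating the channel range by local operators}\label{sec:local}
We next approximate $\Pi_n$ by an operator that raises the three seminorms only slightly. We isolate a single-use property that makes this possible and verify it for bosonic channels.

\subsection{A locality condition}
Let $\mathcal C$ be the convex hull of the products $X_B\otimes Y_E\otimes Z_G$ of contractions, closed in the weak operator topology. Define
\begin{equation}
 \op T_\pi\coloneqq\inf\{t>0:T\in t\,\mathcal C\}\in[0,\infty].
\end{equation}
For $n$ uses, the three parties are $B^n,E^n,G^n$. In finite dimensions this is the projective norm, as in Ref.~\cite{BT2026}. It dominates the operator norm. Because $\mathcal C$ is convex and weakly closed, the triangle inequality extends to weakly convergent integrals. The norm is submultiplicative under products and tensor products, since both operations are weakly continuous in each variable on bounded sets.

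A continuous seminorm is weakly lower semicontinuous. The contractivity noted after~\eqref{eq:seminorms} therefore extends to $\mathcal C$, which gives
\begin{equation}\label{eq:stability}
 \sS(Tv)\le\op T_\pi\sS(v),\qquad
 \sR(Tv)\le\op T_\pi\sR(v),\qquad
 \sQ(Tv)\le\op T_\pi\sQ(v).
\end{equation}

For non-Gaussian baths we need a smaller norm. For $0<\beta\le1$, let
\begin{equation}\label{eq:beta-norm}
 \op T_{\pi,\beta}\coloneqq\inf\Bigl\{\sum_j\op{T_j}^{1-\beta}\op{T_j}_\pi^\beta:T=\sum_jT_j\Bigr\},
\end{equation}
where the series converges in operator norm. This is again a norm where it is finite. It is at most $\op T_\pi$ and is submultiplicative under tensor products.

For $c>0$, call $V$ \emph{$(\beta,c)$-local} if there is an operator-valued polynomial $T(z)$ on $BEG$ with
\begin{equation}\label{eq:local}
 T(0)=\Pi,\qquad\bigl\|T(e^{\mathrm i\theta})\bigr\|\le1,\qquad
 \bigl\|T(e^{\mathrm i\theta})\bigr\|_{\pi,\beta}\le e^{c|\theta|}\qquad(|\theta|\le\pi).
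\end{equation}
A sufficient condition is $\op\Pi_{\pi,\beta}\le c$. Indeed, $T(z)=zI+(1-z)\Pi$ is unitary on the circle, and its norm~\eqref{eq:beta-norm} there is at most $1+c|\theta|$.

\begin{proposition}[Bosonic channels are local]\label{prop:bosonic}
A linear bosonic channel with $m$ vacuum bath modes is $(1,2m)$-local. For an arbitrary bath of mean photon number $\bar N<\infty$, the channel is $\bigl(1/(8m),\,80(\bar N+1)\bigr)$-local.
\end{proposition}
\begin{proof}
Let $D(\xi)\coloneqq\exp(\xi a^\dagger-\bar\xi a)$ be a displacement of one bath mode. Since $U$ is Gaussian, $UD(\xi)U^\dagger$ is a displacement of the output modes, up to a phase. It is therefore a product of unitaries on $B$, $E$, and $G$. The vacuum projection has the Weyl expansion
\begin{equation}\label{eq:weyl}
 \ket0\!\bra0=\int\frac{\dd^2\xi}\pi\,e^{-|\xi|^2/2}D(\xi),
\end{equation}
whose weight has total mass two. Thus the projection $\Pi^{(j)}\coloneqq U\ket0\!\bra0_{C_j}U^\dagger$ satisfies $\|\Pi^{(j)}\|_\pi\le2$. For a vacuum bath, $\Pi$ is the product of these $m$ commuting projections. The polynomial $T(z)\coloneqq\prod_{j=1}^m\bigl(zI+(1-z)\Pi^{(j)}\bigr)$ then satisfies~\eqref{eq:local} with $\beta=1$ and $c=2m$.

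For a general bath, expand a number state in coherent states as $\ket k=\int\frac{\dd^2\alpha}\pi\langle\alpha|k\rangle D(\alpha)\ket0$. The weight $(1+|\alpha|^2)^{-2}/\pi$ has mass one, so Cauchy--Schwarz gives
\[
 \int\frac{\dd^2\alpha}\pi|\langle\alpha|k\rangle|
 \le\left(\int\frac{\dd^2\alpha}\pi(1+|\alpha|^2)^2|\langle\alpha|k\rangle|^2\right)^{1/2}
 =\sqrt{k^2+5k+5}\le k+3.
\]
Together with~\eqref{eq:weyl}, this yields, for $m$-mode number states,
\begin{equation}\label{eq:matrix-units}
 \bigl\|U\ket{\mathbf k}\!\bra{\mathbf l}_CU^\dagger\bigr\|_\pi\le2^m\prod_{j=1}^m(k_j+3)(l_j+3).
\end{equation}
For $i\ge0$, let $\phi_i$ be the component of $\phi$ on which the bath photon number $N_C$ obeys $2^i\le N_C+1<2^{i+1}$. Markov's inequality gives $\op{\phi_i}^2\le(\bar N+1)2^{-i}$. The vector $\phi_i$ is a sum of at most $2^{m(i+1)}$ terms $\ket{\mathbf k}\otimes y_{\mathbf k}$, each with $k_j+3\le2^{i+2}$ and $\op{y_{\mathbf k}}\le\op{\phi_i}$. Operators on $C'$ belong to a single party. By~\eqref{eq:matrix-units}, the operators $T_{ij}\coloneqq U\ket{\phi_i}\!\bra{\phi_j}U^\dagger$ therefore satisfy
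\[
 \op{T_{ij}}=\op{\phi_i}\op{\phi_j},\qquad
 \op{T_{ij}}_\pi\le2^{7m+2m(i+j)}\op{T_{ij}}.
\]
They sum to $\Pi$. With $\beta=1/(8m)$ we obtain
\[
 \op\Pi_{\pi,\beta}\le2^{7/8}(\bar N+1)\Bigl(\sum_{i\ge0}2^{-i/4}\Bigr)^2\le80(\bar N+1).\qedhere
\]
\end{proof}

\subsection{The approximation}
The low-degree polynomials of Refs.~\cite{KBK2026,BT2026} are replaced here by an average over the unit circle. An analytic weight shifts the average toward $z=1$, where~\eqref{eq:local} is strongest. This use of a weight is Carleman's classical device~\cite{Aizenberg1993}. Define
\begin{equation}
 \gamma_c(\lambda)\coloneqq\min\left\{\frac{\lambda^2}{\pi c},\lambda\right\}.
\end{equation}

\begin{lemma}[Local approximation]\label{lem:approx}
Let $V$ be $(\beta,c)$-local, let $\lambda>0$ and $n\ge1$, and set $\zeta\coloneqq e^{-n\gamma_c(\lambda)/2}$. There is an operator $\widetilde\Pi$ with
\begin{equation}\label{eq:approx}
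 \bigl\|\widetilde\Pi-\Pi_n\bigr\|\le3\zeta,\qquad
 \bigl\|\widetilde\Pi\bigr\|_\pi\le2\zeta e^{n\lambda/\beta}.
\end{equation}
\end{lemma}
\begin{proof}
The outer function
\[
 h(z)\coloneqq\exp\left(n\int_{-\pi}^\pi\frac{e^{\mathrm i\theta}+z}{e^{\mathrm i\theta}-z}\,[\lambda-c|\theta|]_+\frac{\dd\theta}{2\pi}\right)
\]
is bounded and analytic in the unit disc, with boundary modulus $e^{n[\lambda-c|\theta|]_+}$. The mean of $[\lambda-c|\theta|]_+$ is $\lambda^2/(2\pi c)$ if $\lambda\le\pi c$, and $\lambda-\pi c/2$ otherwise. In both cases $1/h(0)\le\zeta$. The mean-value property gives
\begin{equation}\label{eq:carleman}
 \Pi_n=\frac1{h(0)}\int_{-\pi}^\pi h(e^{\mathrm i\theta})\,T(e^{\mathrm i\theta})^{\otimes n}\,\frac{\dd\theta}{2\pi}.
\end{equation}
The region $c|\theta|>\lambda$ contributes an operator of norm at most $\zeta$. Call the remaining contribution $X$. The integrand lies in a finite-dimensional space, because $T$ is a polynomial. The triangle inequality and~\eqref{eq:local} thus give $\op X_{\pi,\beta}\le\zeta e^{n\lambda}$.

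Choose a decomposition $X=\sum_jX_j$ for which the numbers $s_j\coloneqq\op{X_j}^{1-\beta}\op{X_j}_\pi^\beta$ sum to at most $2\zeta e^{n\lambda}$. Let $\widetilde\Pi$ be the sum of the terms with $\op{X_j}_\pi\le e^{n\lambda/\beta}\op{X_j}$. Each retained term has $\op{X_j}_\pi\le s_je^{n\lambda(1-\beta)/\beta}$, and each omitted term has $\op{X_j}\le s_je^{-n\lambda}$. Summing proves~\eqref{eq:approx}.
\end{proof}

\section{The exponential converse}\label{sec:converse}
We now prove the converse for every local channel. The approximation is applied to many copies of the given code. This removes all constant prefactors and gives a bound at every blocklength.

\begin{theorem}[Converse for local channels]\label{thm:local}
If $V$ is $(\beta,c)$-local and $\Delta>0$, then~\eqref{eq:main} holds for all $n\ge1$ with $\gamma=\gamma_c(\beta\Delta/4)$.
\end{theorem}
\begin{proof}
Suppose that a private code has $\ln M\ge n(P(V)+\Delta)$ and $f>e^{-\gamma n}$. Lemma~\ref{lem:lift} gives a test vector $u$ with
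\[
 \tau\coloneqq\frac{e^{-\gamma n/2}}{\op{\Pi_nu}}<1.
\]
For an integer $t\ge1$, apply Lemma~\ref{lem:approx} to $nt$ uses with $\lambda=\beta\Delta/4$, and set
\begin{equation}
 v\coloneqq\frac{\widetilde\Pi\,u^{\otimes t}}{\op{\Pi_nu}^t}.
\end{equation}
By~\eqref{eq:approx}, $v$ is within distance $3\tau^t$ of the unit vector $(\Pi_nu/\op{\Pi_nu})^{\otimes t}$, which is fixed by $\Pi_{nt}$. Hence $\op v\to1$ as $t\to\infty$. Its normalization $\hat v$ satisfies $a(\hat v)\ge\op{\Pi_{nt}\hat v}^2\to1$. Equations~\eqref{eq:test-seminorms}, \eqref{eq:stability}, and~\eqref{eq:approx} give
\begin{equation}
 \sS(v)\le2\tau^te^{nt\Delta/4}M^{-t/2},\qquad
 \sR(v)\le2\tau^te^{nt\Delta/4}.
\end{equation}
Apply Lemma~\ref{lem:coding}(a) to $\hat v$ with $\delta=1/t$. We obtain codes for $nt$ uses whose fidelity tends to one and whose lower limiting rate is at least
\[
 \frac{\ln M}n-\Delta+\frac4n\ln\frac1\tau>P(V).
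\]
Other blocklengths are filled in by sending a fixed state in fewer than $n$ further uses. This contradicts the definition of $P(V)$.

For entanglement generation, the same construction gives $\sQ(v)\le2\tau^te^{nt\Delta/4}M^{-t/2}$. Lemma~\ref{lem:coding}(b) applies with $\delta=1/t$ for large $t$. It gives codes with $\feg\to1$ and rate at least $Q(V)+\Delta/2$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorem~\ref{thm:local} with Proposition~\ref{prop:bosonic}. For a vacuum bath, $\gamma_{2m}(\Delta/4)$ is the value in~\eqref{eq:gaussian-exponent}.
\end{proof}

Theorem~\ref{thm:local} is not limited to linear channels. Let $G$ be trivial. If $B$ or $E$ has finite dimension $d$, an expansion in matrix units gives $\op\Pi_\pi\le d^2$. As a second example, let pure loss follow a random phase rotation with bounded density $w$ on the circle. The environment then includes the square-integrable functions on the circle, and
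\[
 \Pi=\int_0^{2\pi}e^{\mathrm i\theta(b^\dagger b+e^\dagger e)}V_\eta V_\eta^\dagger\otimes\sqrt w\,\mathsf T_\theta\sqrt w\;\dd\theta,
\]
where $\mathsf T_\theta$ is translation by $\theta$. Thus $\op\Pi_\pi\le4\pi\sup w$, and these loss--dephasing channels also obey exponential strong converses.

\section{An overlap bound from partial transposition}\label{sec:overlap}
At fixed error, Theorem~\ref{thm:main} leaves a margin of order $\sqrt n$ in $\ln M$. To do better for pure loss, we bound the expectations of particular operators in a test vector. From now on $G$ is trivial.

\subsection{The one-shot statement}
Fix an orthonormal basis $(\ket i)_i$ of $B$. A bounded operator $\widetilde T$ on $BE$ is the partial transpose of a bounded operator $T$ if $\bra jT\ket i=\bra i\widetilde T\ket j$, as operators on $E$, for all $i,j$. For $Z\ge0$, the inequality $\Tr_BZ\le\Omega I$ means that every finite partial sum of $\sum_i\bra iZ\ket i$ is at most $\Omega I$.

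\begin{lemma}[Overlap bound]\label{lem:overlap}
Suppose that $T$ has a bounded partial transpose $\widetilde T$ with $\Tr_B|\widetilde T|\le\Omega I$ and $\Tr_B|\widetilde T^\dagger|\le\Omega I$. Then every test vector of size $M$ satisfies
\begin{equation}\label{eq:overlap}
 |\bra uT\ket u|\le\frac\Omega M.
\end{equation}
\end{lemma}
\begin{proof}
First let $Z$ be a bounded operator whose partial transpose factors as $L^\dagger R$, and let $\chi=\sum_i\ket i_B\otimes y_i$ satisfy $\chi_E\le\sigma$. Here $y_i\in SE$. Write $L_i\coloneqq L\ket i$ and $R_i\coloneqq R\ket i$, which are operators with domain $E$. Then $\bra jZ\ket i=L_i^\dagger R_j$, so
\[
 \bra\chi Z\ket\chi=\sum_{i,j}\langle L_iy_j|R_jy_i\rangle.
\]
We have $\sum_{i,j}\op{L_iy_j}^2=\sum_i\Tr[L_i^\dagger L_i\chi_E]\le\op{L(I\otimes\sqrt\sigma)}_2^2$, and likewise for $R$. Cauchy--Schwarz gives
\begin{equation}\label{eq:reorder}
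 |\bra\chi Z\ket\chi|\le\op{L(I\otimes\sqrt\sigma)}_2\op{R(I\otimes\sqrt\sigma)}_2.
\end{equation}

By the polar decomposition, $\widetilde T=L^\dagger R$ with $L^\dagger L=|\widetilde T^\dagger|$ and $R^\dagger R=|\widetilde T|$. Let $X_x$ be the entrywise complex conjugate of $\sqrt{\Lambda^x}$. These operators are Hermitian, and $\sum_xX_x^2=I$. The partial transpose of $\sqrt{\Lambda^x}\,T\sqrt{\Lambda^x}$ is $(LX_x)^\dagger(RX_x)$. Apply~\eqref{eq:reorder} for each message, and then apply Cauchy--Schwarz to the sum over messages:
\begin{align*}
 M|\bra uT\ket u|
 &\le\sum_x\op{L(X_x\otimes\sqrt\sigma)}_2\op{R(X_x\otimes\sqrt\sigma)}_2\\
 &\le\op{L(I\otimes\sqrt\sigma)}_2\op{R(I\otimes\sqrt\sigma)}_2\le\Omega.\qedhere
\end{align*}
\end{proof}

Suppose, in finite dimensions, that $B=CE'$ and that $T$ swaps $E'$ with $E$. Then $\Omega=\dim C$, and~\eqref{eq:overlap} gives the ratio in Ref.~\cite[Lemma~3.2]{Wilde2026Private}. As in that lemma, the shield does not enter the bound.

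\subsection{Evaluation for pure loss}
Let $\eta\ne1/2$, so that $0<\kappa<1$. The range of $V_\eta$ is the vacuum of the mode $d\coloneqq\sqrt{1-\eta}\,b-\sqrt\eta\,e$. Following Ref.~\cite{Wilde2026PureLoss}, we call it the dark mode. Let $N\coloneqq\sum_{i=1}^nd_i^\dagger d_i$ count the dark photons. For a test vector $u$, consider the generating function
\begin{equation}\label{eq:generating}
 g(r)\coloneqq\bra ur^N\ket u=\sum_{j\ge0}w_jr^j,\qquad|r|\le1.
\end{equation}
Its coefficients satisfy $w_j\ge0$, $\sum_jw_j\le1$, and $w_0=\op{\Pi_nu}^2$.

\begin{proposition}[Dark-photon bound]\label{prop:dark}
Let $u$ be a test vector of size $M$, and put $\mu\coloneqq Me^{-nq_\eta}$. For every complex $z$ with $|z|<1$,
\begin{equation}\label{eq:dark}
 \left|g\!\left(\frac{z-\kappa}{1-\kappa z}\right)\right|
 \le\frac1\mu\left(\frac{|1-\kappa z|}{1-|z|}\right)^n.
\end{equation}
\end{proposition}
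\begin{proof}
The constant in Lemma~\ref{lem:overlap} is multiplicative under tensor products, so it suffices to compute it for $T=r^{d^\dagger d}$ with $r=(z-\kappa)/(1-\kappa z)$. Call the output that receives the fraction $1-p$ mode~$1$, and the other output mode~$2$. Thus $B$ is mode~$1$ exactly when $\eta>1/2$.

We describe an operator by its kernel $\bra yT\ket x$ between the unnormalized coherent vectors $\ket x=\exp(x_1a_1^\dagger+x_2a_2^\dagger)\ket0$. We repeatedly use
\begin{equation}\label{eq:gauss}
 \int\frac{\dd^2\alpha}\pi\,e^{-s|\alpha|^2+A\alpha+A'\bar\alpha}=\frac1s\,e^{AA'/s}\qquad(\operatorname{Re}s>0).
\end{equation}

\emph{Step 1: transpose the kernel.} The operator $T$ multiplies the dark amplitude by $r$ and fixes the orthogonal amplitude. Its kernel is $\exp(\sum_{i,j}k_{ij}\bar y_ix_j)$, where
\begin{equation}\label{eq:k}
 \begin{gathered}
 k_{11}=\frac{1+\kappa r}{1+\kappa}=\frac{1-\kappa}{1-\kappa z},\qquad
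 k_{22}=\frac{\kappa+r}{1+\kappa}=\frac{(1-\kappa)z}{1-\kappa z},\\
 k_{12}=k_{21}=\frac{\sqrt\kappa\,(1-r)}{1+\kappa}=\frac{\sqrt\kappa\,(1-z)}{1-\kappa z}.
 \end{gathered}
\end{equation}
Transposing mode $i$ in the number basis exchanges $x_i$ and $\bar y_i$. For either mode, the result is
\begin{equation}\label{eq:transposed}
 \mathcal K_z\coloneqq\exp\bigl(k_{11}\bar y_1x_1+k_{22}\bar y_2x_2+k_{12}(x_1x_2+\bar y_1\bar y_2)\bigr).
\end{equation}

\emph{Step 2: diagonalize it.} Let $U_\kappa$ be the two-mode squeezing unitary with kernel
\[
 \sqrt{1-\kappa}\,\exp\bigl(\sqrt\kappa\,(\bar y_1\bar y_2-x_1x_2)+\sqrt{1-\kappa}\,(\bar y_1x_1+\bar y_2x_2)\bigr),
\]
and put $Z_z\coloneqq U_\kappa z^{a_2^\dagger a_2}U_\kappa^\dagger$. Insert the coherent-state resolution of the identity before $U_\kappa^\dagger$, and apply~\eqref{eq:gauss} to mode~$2$ and then to mode~$1$. The kernel of $Z_z$ is
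\[
 \frac{1-\kappa}{1-\kappa z}\exp\left(\sqrt\kappa\,(x_1x_2+\bar y_1\bar y_2)
 +(1-\kappa)\left[z\bar y_2x_2+\frac{(\bar y_1-\sqrt\kappa\,zx_2)(x_1-\sqrt\kappa\,z\bar y_2)}{1-\kappa z}\right]\right).
\]
Comparison with~\eqref{eq:k} shows that the exponential equals $\mathcal K_z$. The partial transpose is therefore bounded and normal:
\begin{equation}\label{eq:modulus}
 \widetilde T=\frac{1-\kappa z}{1-\kappa}\,Z_z,\qquad
 |\widetilde T|=|\widetilde T^\dagger|=\frac{|1-\kappa z|}{1-\kappa}\,Z_{|z|}.
\end{equation}

\emph{Step 3: take the partial trace.} Let $\rho\coloneqq|z|$, and evaluate~\eqref{eq:k} at $\rho$. Then
\[
 1-k_{11}=\frac{\kappa(1-\rho)}{1-\kappa\rho},\qquad
 1-k_{22}=\frac{1-\rho}{1-\kappa\rho},\qquad
 k_{12}^2=(1-k_{11})(1-k_{22}).
\]
By~\eqref{eq:gauss} and the last identity, tracing $\mathcal K_\rho$ over mode $i$ gives $(1-k_{ii})^{-1}$ times the kernel of the identity on the other mode. Hence
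\begin{equation}\label{eq:traces}
 \Tr_1Z_\rho=\frac{1-\kappa}{\kappa(1-\rho)}\,I,\qquad
 \Tr_2Z_\rho=\frac{1-\kappa}{1-\rho}\,I
\end{equation}
as quadratic forms on the span of the coherent vectors. This span is dense, so the right sides bound every finite partial sum as an operator. Finally, $e^{q_\eta}=1/\kappa$ when $B$ is mode~$1$, and $e^{q_\eta}=1$ when $B$ is mode~$2$. In both cases,~\eqref{eq:modulus} and~\eqref{eq:traces} give $\Omega=e^{q_\eta}|1-\kappa z|/(1-|z|)$.
\end{proof}

\section{The pure-loss channel at finite error}\label{sec:loss}
Proposition~\ref{prop:dark} says that a code above capacity forces $g$ to be small near $r=-\kappa$. We first convert this into bounds on $g(0)$, and then construct codes that match them.

\subsection{Converse bounds}
Roughly speaking, each additional factor $n$ in $\mu$ forces one more derivative of $g$ to vanish at $-\kappa$. The coefficients that exploit this in part (b) below correspond to the eigenvalues in Friedgut's spectral bound for intersecting families~\cite{Friedgut2008}, which follows Wilson~\cite{Wilson1984}. We derive the properties that we need.

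\begin{proposition}[Finite-block bounds]\label{prop:bounds}
Let $\eta\ne1/2$. Every $(n,M)$ private code, with $\mu=Me^{-nq_\eta}$, satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item $f\le p+(1-p)/\mu$.
\item If $k\ge0$ is an integer with $(k+2)p\le1$, then $f\le p^{k+1}+Cn^k/\mu$, where $C$ depends only on $k$ and $p$.
\item For $0<\rho<\kappa$,
\begin{equation}\label{eq:circles}
 \ln f\le-\frac{\ln(1/\kappa)}{\ln(1/\rho)}\left(\ln\mu-n\ln\frac{1+\rho}{1-\rho}\right).
\end{equation}
\end{enumerate}
The same bounds hold for $\feg$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:lift}, it suffices to prove each bound for $w_0$.

(a) At $z=0$,~\eqref{eq:dark} gives $g(-\kappa)\le1/\mu$. Also $g(-\kappa)\ge w_0-\kappa(1-w_0)$. Solve for $w_0$ and use $\kappa/(1+\kappa)=p$.

(b) On the circle $|r+\kappa|=(1-\kappa)/(2n)$, the point $z=(r+\kappa)/(1+\kappa r)$ satisfies $|z|\le1/(2n)$. Since $[(2n+1)/(2n-1)]^n\le3$, we have $|g(r)|\le3/\mu$ there. Cauchy's estimates give
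\begin{equation}\label{eq:cauchy}
 \Bigl|\sum_jw_j\binom jl(-\kappa)^j\Bigr|\le\frac3\mu\left(\frac{2n\kappa}{1-\kappa}\right)^l\qquad(l\ge0).
\end{equation}
Define numbers $\alpha_j$ by
\begin{equation}\label{eq:certificate}
 \sum_{j\ge0}\alpha_jx^j\coloneqq p^{-k-1}+\frac{(1+\kappa)^{k+1}x^{k+2}}{(1-x)(1+\kappa x)^{k+1}}.
\end{equation}
This rational function vanishes at infinity, because $(1+\kappa)/\kappa=1/p$. Its principal part at $x=1$ is $1/(1-x)$, and its only other pole has order $k+1$ and lies at $-1/\kappa$. Partial fractions therefore give
\[
 \alpha_j=1+(-\kappa)^jy(j)\qquad(j\ge0)
\]
for a polynomial $y$ of degree at most $k$. Expanding $y$ in binomial coefficients and using~\eqref{eq:cauchy}, we find $\sum_j\alpha_jw_j\le1+Cn^k/\mu$.

By~\eqref{eq:certificate}, $\alpha_0=p^{-k-1}$. Every other $\alpha_j$ is either zero or a positive multiple of a partial sum of $\sum_{l\ge0}\binom{k+l}l(-\kappa)^l$. The ratio of successive absolute values in this alternating series is at most $(k+1)\kappa$, and $(k+2)p\le1$ says precisely that $(k+1)\kappa\le1$. All partial sums are thus nonnegative. Hence $p^{-k-1}w_0\le\sum_j\alpha_jw_j$, which proves (b).

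(c) As a function of $z$, $g((z-\kappa)/(1-\kappa z))$ is analytic in the unit disc and continuous on its closure. It is bounded by one and equals $w_0$ at $z=\kappa$. On $|z|=\rho$,~\eqref{eq:dark} bounds it by $\mu^{-1}[(1+\rho)/(1-\rho)]^n$. Hadamard's three-circle theorem for the radii $\rho<\kappa<1$ gives~\eqref{eq:circles}.
\end{proof}

\subsection{Codes with a few distinguished photons}
The matching codes rely on the event that $i$ out of $i+j$ photons take the less likely output. For $\eta\le1/2$, these photons carry the message in their positions. For $\eta>1/2$, they are noise that the sender adds to a coherent state.

\begin{proposition}[Achievability]\label{prop:achievable}
There is a universal $c_1>0$ with the following property. Let $0<\eta<1$ and $0<\delta\le1/2$, and let $i,j\ge0$ be integers with $i+j\le n$. Set $W\coloneqq\binom{i+j}ip^i(1-p)^j$. The pure-loss channel has an $(n,M)$ private code with
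\begin{equation}\label{eq:achievable}
 M\ge c_1\delta^8\,e^{nq_\eta}\binom ni\Big/\binom nj,\qquad\sqrt f\ge\sqrt W-\delta.
\end{equation}
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:coding}(a) to vectors $v=|\mathcal X|^{-1/2}\sum_{x\in\mathcal X}\ket x\otimes y_x$ with $\op{y_x}\le1$. Suppose that $(y_x)_{E^n}\le\Sigma$ for all $x$, and that $y_x$ is fixed by a projection $R_x$ on $B^n$. Then~\eqref{eq:seminorms} and~\eqref{eq:row} give
\begin{equation}\label{eq:uniform}
 \sS(v)^2\sR(v)^2\le\Tr\Sigma\;\Bigl\|\frac1{|\mathcal X|}\sum_xR_x\Bigr\|.
\end{equation}
For $s\subseteq\{1,\dots,n\}$, let $\ket s$ have one photon in each mode of $s$ and vacuum elsewhere. Let $\Gamma_l$ project onto the span of the vectors with $|s|=l$. Its rank is $\binom nl$.

\emph{Case 1: $\eta\le1/2$.} Let $x$ range over the subsets of size $i+j$. Let $y_x$ be the normalized component of $V_\eta^{\otimes n}\ket x$ with $i$ photons at the receiver. That component has squared norm $W$, so $\op{\Pi_ny_x}\ge\sqrt W$. We may take $\Sigma=\Gamma_j/\binom{i+j}j$, and let $R_x$ project onto the span of the $i$-element subsets of $x$. The average of $R_x$ is $\binom{i+j}i\Gamma_i/\binom ni$. The right side of~\eqref{eq:uniform} is then $\binom nj/\binom ni$, as required.

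\emph{Case 2: $\eta>1/2$.} The sender chooses the positions of $i+j$ photons at random and keeps the record in her shield. That is, she prepares
\[
 \binom n{i+j}^{-1/2}\sum_{|s|=i+j}\ket s_S\ket s_{A^n}.
\]
Let $\vartheta$ be the normalized component of the output with $i$ photons at the eavesdropper and $j$ at the receiver. Then
\begin{equation}\label{eq:theta}
 \op{\Pi_n\vartheta}\ge\sqrt W,\qquad
 \vartheta_{E^n}=\Gamma_i\Big/\binom ni,\qquad
 (\Gamma_j)_{B^n}\vartheta=\vartheta.
\end{equation}
The marginal is diagonal because the shield and the receiver's positions determine the eavesdropper's positions, and it is uniform by symmetry.

For $\alpha\in\mathbb C^n$, put $\vartheta_\alpha\coloneqq\bigl(D_{B^n}(\sqrt\eta\,\alpha)\otimes D_{E^n}(\sqrt{1-\eta}\,\alpha)\bigr)\vartheta$. This displacement leaves the dark modes unchanged, so $\op{\Pi_n\vartheta_\alpha}\ge\sqrt W$. We take $\alpha$ in the ball $|\alpha|\le L$, and let $L\to\infty$ with $n$ fixed. The ball has volume $L^{2n}/n!$ for the measure $\dd^{2n}\alpha/\pi^n$.

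Let $\Theta$ project $E^n$ onto total photon number at most $(1-\eta)L^2+L^{3/2}$. Its rank is $(1+o(1))(1-\eta)^nL^{2n}/n!$. Uniformly over the ball, the eavesdropper's photon number in $\vartheta_\alpha$ has mean at most $(1-\eta)L^2+O(L)$ and variance $O(L^2)$. By Chebyshev's inequality, $y_\alpha\coloneqq\Theta\vartheta_\alpha$ satisfies $\op{y_\alpha-\vartheta_\alpha}\to0$ uniformly. By~\eqref{eq:theta}, we may take $\Sigma=\Theta/\binom ni$.

The vector $y_\alpha$ is fixed by $R_\alpha\coloneqq D(\sqrt\eta\,\alpha)\Gamma_jD(\sqrt\eta\,\alpha)^\dagger$. The orthogonality relation for displacements gives
\[
 \int_{\mathbb C^n}R_\alpha\,\frac{\dd^{2n}\alpha}{\pi^n}=\eta^{-n}\binom njI.
\]
The average of $R_\alpha$ over the ball therefore has norm at most $\eta^{-n}\binom njn!/L^{2n}$. Since $\Gamma_j$ has finite rank, $R_\alpha$ is norm continuous in $\alpha$. Some finite list $\mathcal X$ of points in the ball thus has an average of at most twice that norm. For this list,~\eqref{eq:uniform} gives
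\[
 \sS(v)^2\sR(v)^2\le(2+o(1))\left(\frac{1-\eta}\eta\right)^n\binom nj\Big/\binom ni.
\]
Moreover, $\op v\to1$ and $a(v)\ge\sqrt W-o(1)$. For large $L$, apply Lemma~\ref{lem:coding}(a) to $v/\op v$ with $\delta/2$.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Part (i) is Proposition~\ref{prop:bounds}(a).

Whenever $1-\varepsilon<p^k$, Proposition~\ref{prop:achievable} with $i=k$, $j=0$, and a small fixed $\delta$ gives
\begin{equation}\label{eq:lower}
 \ln M^*(n,\varepsilon)\ge nq_\eta+k\ln n-O(1).
\end{equation}
Under the hypotheses of (ii), Proposition~\ref{prop:bounds}(b) gives $\mu\le Cn^k/(1-\varepsilon-p^{k+1})$. This proves (ii). For $k=0$, the condition $2p\le1$ always holds.

For (iii), the lower bound is~\eqref{eq:lower} with $k=1$. Taking $\rho=1/n$ in~\eqref{eq:circles}, for $n>1/\kappa$, gives
\[
 \ln M^*(n,\varepsilon)\le nq_\eta+\frac{\ln(1-\varepsilon)}{\ln\kappa}\,\ln n+O(1).
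\]

For (iv), take $\rho=\Delta/\ln(1/\Delta)$ in~\eqref{eq:circles}. Then $\ln\frac{1+\rho}{1-\rho}=o(\Delta)$ and $\ln(1/\rho)=(1+o(1))\ln(1/\Delta)$, which gives the lower bound in~\eqref{eq:exponent}. For the upper bound, use Proposition~\ref{prop:achievable} with $i=\lfloor(1-p)\lambda n\rfloor$, $j=\lfloor p\lambda n\rfloor$, and $\delta=\sqrt W/2$, where $0<\lambda<1$. Then $f\ge W/4$, and Stirling's formula gives
\[
 -\frac1n\ln W\longrightarrow(1-2p)\lambda\ln(1/\kappa).
\]
Let $h_2$ be the binary entropy. In the limit, the rate of these codes exceeds $q_\eta$ by at least
\[
 h_2((1-p)\lambda)-h_2(p\lambda)-4(1-2p)\lambda\ln(1/\kappa)
 =(1-2p)\lambda\ln(1/\lambda)+O(\lambda).
\]
Fix $\epsilon'>0$ and choose $(1-2p)\lambda=(1+\epsilon')\Delta/\ln(1/\Delta)$. For small $\Delta$ this excess is larger than $\Delta$. Hence $\mathcal E_\eta(\Delta)\le(1+\epsilon')\Delta\ln(1/\kappa)/\ln(1/\Delta)$, which proves (iv).

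Finally, let $\eta=1/2$. Theorem~\ref{thm:main} gives $\mathcal E_{1/2}(\Delta)\ge\Delta^2/(32\pi)$ for small $\Delta$. In Proposition~\ref{prop:achievable}, take $i=\lfloor(1/4+\Delta/2)n\rfloor$, $j=\lfloor(1/4-\Delta/2)n\rfloor$, and $\delta=\sqrt W/2$. Then $-\frac1n\ln W\to\Delta^2+O(\Delta^4)$. The limiting rate is at least $\Delta\ln3+O(\Delta^2)$, which exceeds $\Delta$ when $\Delta$ is small. Thus $\mathcal E_{1/2}(\Delta)\le\Delta^2+O(\Delta^4)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
The unconstrained private and quantum capacities of every Gaussian channel satisfy exponential strong converses, with an exponent that is uniform over channels with a given number of bath modes. Exponential strong converses also hold for non-Gaussian baths of finite energy. In these proofs, the role of finite dimension is taken over by the fact that bath displacements act locally on the outputs.

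For pure loss with $\eta\ne1/2$, the capacity formula gives the optimal logarithmic size of a private code up to a constant, for every error below $1-p$. This threshold is exact, since one distinguished photon gains $\ln n$ nats at any larger error. All of the pure-loss converses for $\eta\ne1/2$ follow from the single inequality~\eqref{eq:dark}.

\subsection{Future directions}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=5pt]
\item \emph{The remaining logarithmic coefficients.} Equation~\eqref{eq:staircase} requires $(k+2)p\le1$ and excludes the jump points. In general, Proposition~\ref{prop:achievable} with $j>0$ can improve on $j=0$. We do not know the optimal thresholds outside our range. The connection with intersecting families suggests comparing them with the complete intersection theorem~\cite{AK1997}.

\item \emph{Private versus quantum communication.} Proposition~\ref{prop:bounds}(a) and Ref.~\cite{MBGF2025} give $nq_\eta+O(1)$ for entanglement generation as well, when $\eta\ne1/2$ and $\varepsilon<1-p$. For $\eta>1/2$, our logarithmic gain uses mixed codewords. We have not determined whether quantum codes can match it.

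\item \emph{Energy constraints and feedback.} Our bounds apply to codes of any energy, but their threshold is the unconstrained capacity. They do not give a strong converse at the smaller energy-constrained capacity. They also do not cover protocols with backward communication, whose outputs need not lie in the range of a fixed product projection.
\end{enumerate}

\end{document}
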